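# Bayes Redundancy of the Chinese Restaurant and Pitman–Yor Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chinese restaurant and Pitman–Yor estimators of pattern probabilities have large redundancy against the class of all i.i.d. sources. We ask how large their redundancy is on average over their own Poisson–Dirichlet prior $\mathsf{PD}(\alpha,\theta)$. For fixed $0<\alpha<1$ and $\theta$, it is asymptotic to a constant times $n^{\alpha/(1+2\alpha)}$. The same order holds for the single Zipf source with exponent $1/\alpha$. When $\alpha$ is fixed and $\theta$ is proportional to $n$, the prior-averaged redundancy converges to an explicit constant that does not depend on $\alpha$. For $\alpha=0$, with $\theta=o(n)$ bounded away from zero, we find its first-order asymptotics, which change form at $\theta\asymp n^{1/3}$ and at $\theta\asymp n/\log n$. As a by-product, every estimator has worst-case pattern redundancy at least $3(\pi^2/24)^{2/3}n^{1/3}-O(\log n)$ nats.

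## 1 Introduction

In language modeling, ecology and genetics, a sample is often too short to reveal most of the alphabet it comes from. Information theorists respond by discarding the names of the symbols and compressing the *pattern* of repetitions [2]. Bayesian statisticians put a prior on the source, most often a Poisson–Dirichlet prior [8]. This gives the Chinese restaurant process (CRP) and Pitman–Yor (PY) estimators.

The minimax redundancy of length-$n$ patterns is $n^{1/3}$ up to logarithmic factors [3–6]. Santhanam, Sarwate and Woo [1] measured the Bayesian estimators by the same criterion and found, for example, that PY has redundancy $\Theta(n)$. They explain that each estimator is tuned to a particular kind of source. For patterns with $m$ distinct symbols they give upper bounds of order $m\log(n/m)$ or more.

What is the redundancy of these estimators on the sources to which they are tuned? Draw the source from $\mathsf{PD}(\alpha,\theta)$, and let $R_n(\alpha,\theta)$ be the expected redundancy of the matching estimator. This is also the information that the pattern carries about the source. For smooth $d$-parameter models the analogous quantity is asymptotic to $\frac d2\log n$ [7]. We have not found it determined for Poisson–Dirichlet priors. For fixed $\alpha>0$ and $\theta$, the results above bound it by the smaller of $n^\alpha\log n$ and roughly $n^{1/3}$.

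We show that for fixed $0<\alpha<1$ and $\theta$, it is asymptotic to a constant times $n^{\alpha/(1+2\alpha)}$, which is polynomially smaller than both bounds. The same order holds without averaging for the Zipf source $p_i\propto i^{-1/\alpha}$.

When $\theta$ is proportional to $n$, the number of distinct symbols is of order $n$, and yet $R_n$ stays bounded. For $\theta=n$ and every fixed $\alpha$, it converges to about $0.4$ bits for the entire pattern.

For the CRP with $\theta$ bounded away from zero, we obtain the following.

| Range of $\theta$ | $R_n(0,\theta)$ is asymptotic to |
|---|---|
| $\theta\ll n^{1/3}$ | $\frac\theta4\log^2(n/\theta^3)$ |
| $\theta\sim\text{const}\cdot n^{1/3}$ | $\text{const}\cdot n^{1/3}$ |
| $n^{1/3}\ll\theta\ll n/\log n$ | $\zeta(3/2)\sqrt{n\log(\theta^3/n)/(8\pi\theta)}$ |
| $n/\log n\ll\theta\ll n$ | $\pi^2n/(12\theta)$ |

The second row shows that a CRP prior is least favorable for pattern compression, up to logarithmic factors. Our computations also bound the minimax worst-case redundancy from below by about $1.659\,n^{1/3}$ nats. The largest published constant that we know is $3/2$ [3].

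Several ingredients come from elsewhere. The product formula in Lemma 1 is a Poisson version of one in Bai and Hsing's study of broken samples [9], where Gaussian limits also appear. Related bounds are in Han and Niles-Weed [10]. The spectral structure in Lemma 3, including its independence of $\alpha$, is familiar from Poisson–Dirichlet diffusions [11, 12]. Grouping multiplicities on a square-root scale is used in [4, 5]. Information rates of randomly displaced Poisson processes are studied in [13, 14].

Section 2 collects definitions and tools. Section 3 treats bounded redundancy, Section 4 the regimes in which it grows, and Section 5 the Zipf source.

## 2 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants, which may depend on $\alpha$, and on $\theta$ when $\theta$ is fixed. We write $x_{(j)}$ and $x_{[j]}$ for rising and falling factorials, and $\wp(j)$ for the number of partitions of $j$, with $\wp(0)=1$ and $\wp(-1)=0$. The standard normal density and distribution function are $g$ and $\Phi$. Throughout,
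$$\beta=1+2\alpha,\qquad \gamma=\alpha/\beta .$$

### 2.1 Patterns and Poisson–Dirichlet Priors

The pattern $\Psi^n$ of a sample records which positions hold equal symbols. Let $k_1,\dots,k_m$ be the multiplicities of the distinct symbols, and let $\phi_k$ be the number of them equal to $k$. The multiset of multiplicities is the *profile*, and it is a sufficient statistic.

For $0\le\alpha<1$ and $\theta>-\alpha$, take independent $W_i\sim\mathsf{Beta}(1-\alpha,\theta+i\alpha)$. The sorted sequence $P$ of the numbers $W_i\prod_{j<i}(1-W_j)$ has law $\mathsf{PD}(\alpha,\theta)$. The corresponding estimator gives probability $(k_i-\alpha)/(\theta+n)$ to the $i$th old symbol and $(\theta+m\alpha)/(\theta+n)$ to a new one, so that
$$q(\psi^n)=\frac{\prod_{i=1}^{m-1}(\theta+i\alpha)}{(\theta+1)_{(n-1)}}\prod_{i=1}^m(1-\alpha)_{(k_i-1)}. \tag{1}$$
The case $\alpha=0$ is the CRP. Define
$$D_n(p)=\mathbb E_p\log\frac{p(\Psi^n)}{q(\Psi^n)},\qquad R_n(\alpha,\theta)=\mathbb E D_n(P)=I(P;\Psi^n).$$
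Both are nondecreasing in $n$, and $R_n\le\log\wp(n)\le n$.

### 2.2 Random Sample Sizes

Let $f_\lambda$ and $F_\lambda$ be the mass function and distribution function of $\mathsf{Poi}(\lambda)$. For $k\ge1$,
$$f_\lambda(k)\le k^{-1/2}e^{-(\sqrt\lambda-\sqrt k)^2},\qquad \frac{f_\lambda(k)}{F_\lambda(k)}\le Ck^{-1/2}e^{\sqrt\lambda-\sqrt k}. \tag{2}$$
The first bound follows from Stirling's formula and $k\log(k/\lambda)-k+\lambda\ge(\sqrt\lambda-\sqrt k)^2$. It implies the second when $\lambda\le k$, because then $F_\lambda(k)\ge c$. When $\lambda>k$, use
$$\frac{F_\lambda(k)}{f_\lambda(k)}\ge\sum_{0\le j\le\sqrt k/2}\frac{k_{[j]}}{\lambda^j}\ge c\sqrt k\,(k/\lambda)^{\sqrt k/2}\ge c\sqrt k\,e^{\sqrt k-\sqrt\lambda}.$$

Let $\theta>0$, $a>0$ and $\rho=a/(1+a)$. Let $T$ be independent of $P$ and gamma distributed with shape $\theta$ and scale $a$. Call the points of $U=\{TP_i\}$ *atoms*. Give each atom $\lambda$ an independent $\mathsf{Poi}(\lambda)$ *count*. Let $V$ be the multiset of positive counts and $N$ their sum.

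We use the following representation [8, Proposition 21 for $\alpha>0$]. Given $\sigma$, the atoms form a Poisson process with intensity
$$\sigma\lambda^{-1-\alpha}e^{-\lambda/a}\,d\lambda. \tag{3}$$
If $\alpha=0$, then $\sigma=\theta$. If $\alpha>0$, then $\sigma=\xi\alpha a^\alpha/\Gamma(1-\alpha)$, where $\xi$ is gamma with shape $\theta/\alpha$ and scale one.

Given $N$, the multiset $V$ is the profile of $N$ draws from $P$, and $(P,V)$ is independent of $T$. Therefore
$$I(U;V)=I(T;N)+\mathbb ER_N. \tag{4}$$
Monotonicity lets us return to a fixed sample size:
$$R_n\,\mathbb P(N\ge n)\le \mathbb ER_N\le R_n+\big(\mathbb EN^2\;\mathbb P(N>n)\big)^{1/2}. \tag{5}$$
Since $\mathbb Ez^N=(1-a(z-1))^{-\theta}$, Chernoff's bound gives, for $0<\varepsilon<1$,
$$\mathbb P(|N-\theta a|>\varepsilon\theta a)\le2e^{-c\varepsilon^2\theta\rho}. \tag{6}$$

### 2.3 Mutual Information and Canonical Correlations

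Let $Z$ be the density of the law of $(X,Y)$ with respect to the product of its marginals. Write $A(X;Y)$ for the second moment of $Z$ under that product. Jensen's inequality gives $I\le\log A$. Also, $A$ is the squared Hilbert–Schmidt norm of conditional expectation. Equivalently, it is the trace of the *two-step operator* $h\mapsto\mathbb E[\mathbb E[h(X)\mid Y]\mid X]$.

For jointly Gaussian families with square-summable canonical correlations $s_j<1$,
$$A=\prod_j(1-s_j^2)^{-1},\qquad I=\tfrac12\log A. \tag{7}$$
Poisson processes satisfy the first of these identities exactly.

**Lemma 1.** *Let $X$ be a Poisson process with intensity $\nu$. Let each point $x$ independently emit at most one mark, according to a subprobability kernel $f(dy\mid x)$. Suppose that the process $Y$ of marks has intensity $\Lambda$ of finite mass $\mu$. Let $s_j$ be the singular values of the map $\tau h(x)=\int h(y)f(dy\mid x)$ from $L^2(\Lambda)$ to $L^2(\nu)$. If they are square-summable and less than one, then $A(X;Y)=\prod_j(1-s_j^2)^{-1}$. Moreover, with $b=1-e^{-\mu}$,*
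$$I(X;Y)\le\mu+b\log(A/b). \tag{8}$$

**Proof.** For bounded $h$,
$$\mathbb E\Big[e^{-\int h\,d\Lambda}\prod_{y\in Y}(1+h(y))\Bigm|X\Big]=e^{-\int\tau h\,d\nu}\prod_{x\in X}(1+\tau h(x)).$$
The two exponential variables have Wiener–Itô kernels $h^{\otimes l}/l!$ and $(\tau h)^{\otimes l}/l!$ [17, Chapter 18]. So conditional expectation acts on symmetric tensors as $\bigoplus_l\tau^{\otimes l}$. Its singular values are the finite products $\prod_j s_j^{l_j}$, and summing their squares gives $A$.

For (8), note that $Z\le e^\mu$ when $Y$ is empty. On the complementary event, which has probability $b$, apply Jensen's inequality under the joint law. ∎

**Lemma 2.** *Let $X_n'$ and $Y_n'$ be functions of $X_n$ and $Y_n$ respectively, with values in fixed Polish spaces. Suppose that $(X_n',Y_n')$ converges in law to $(X,Y)$ and that $A(X_n;Y_n)\to A(X;Y)<\infty$. Then $I(X_n;Y_n)\to I(X;Y)$.*

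**Proof.** By martingale convergence, there are finite partitions of the two spaces into continuity sets such that quantizing $(X,Y)$ changes $A$ and $I$ by less than $\varepsilon$. Let $Z_n$ be the density for $(X_n,Y_n)$, and $\bar Z_n$ that for the quantized pair. Under the product law, $\bar Z_n$ is a conditional expectation of $Z_n$. Hence, for large $n$,
$$\mathbb E(Z_n-\bar Z_n)^2=\mathbb EZ_n^2-\mathbb E\bar Z_n^2\le2\varepsilon.$$
Since $|x\log x-y\log y|\le C(|x-y|^{1/2}+|x-y|(x+y))$, quantization changes $I(X_n;Y_n)$ by $O(\varepsilon^{1/4})$. The quantized informations converge, and $\varepsilon$ is arbitrary. ∎

## 3 Bounded Redundancy

For Poisson–Dirichlet priors, $A$ can be computed exactly.

**Lemma 3.** *For $0\le\alpha<1$ and $\theta>0$,*
$$A(P;\Psi^n)=\sum_{j=0}^n\big(\wp(j)-\wp(j-1)\big)\frac{n_{[j]}}{(\theta+n)_{(j)}},\qquad A(U;V)=\prod_{j\ge1}\frac1{1-\rho^j},\qquad A(T;N)=\frac1{1-\rho}.$$

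**Proof.** For a partition $\eta=(\eta_1,\dots,\eta_d)$ of $j=|\eta|$, put
$$M_\eta(P)=\sum\prod_bP_{i_b}^{\eta_b},\qquad Y_\eta=\sum\prod_b(k_{i_b})_{[\eta_b]},$$
with both sums over distinct $i_1,\dots,i_d$. Then $\mathbb E[Y_\eta\mid P]=n_{[j]}M_\eta(P)$ for a sample of size $n$, and $\mathbb E[Y_\eta\mid U]=M_\eta(U)$ for the Poisson sample.

The posterior mean of $M_\eta(P)$ is the probability that the next $j$ symbols form a given partition with block sizes $\eta$. After multiplication by $(\theta+n)_{(j)}$, it is a sum over assignments of the blocks to distinct old or new symbols. A block $b$ assigned to old symbol $i$ contributes $(k_i-\alpha)_{(\eta_b)}$. If it is the $s$th new block, it contributes $(\theta+(m+s-1)\alpha)(1-\alpha)_{(\eta_b-1)}$.

Write $(k-\alpha)_{(l)}=e_l(k)-\alpha(1-\alpha)_{(l-1)}$, where $e_l$ is monic of degree $l$ and $e_l(0)=0$. Expand, and fix the set $S$ of blocks that contribute a factor $e_l$, together with their symbols. The other $d'=d-|S|$ blocks contribute $\prod_{b\notin S}(1-\alpha)_{(\eta_b-1)}$ times
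$$\sum_t\binom{d'}t(-\alpha)^t(m-|S|)_{[t]}\prod_{s=0}^{d'-t-1}(\theta+(m+s)\alpha)=\prod_{s=|S|}^{d-1}(\theta+s\alpha),$$
by Vandermonde's identity. The number $m$ has cancelled. Thus
$$(\theta+n)_{(j)}\,\mathbb E[M_\eta(P)\mid\Psi^n]=Y_\eta+\sum_{|\eta'|<j}c_{\eta\eta'}Y_{\eta'}. \tag{9}$$
The coefficients do not depend on the sample or on $n$, and no $\eta'$ has more parts than $\eta$.

The functions $M_\eta(P)$ with $|\eta|=j$ are linearly independent, because stick-breaking approximates every finite distribution with positive probability. Their span $\mathcal P_j$ contains $\mathcal P_{j-1}$, since $\sum_i P_i=1$. The two-step operator has range in $\mathcal P_n$. By (9), it preserves each $\mathcal P_j$ and acts on $\mathcal P_j/\mathcal P_{j-1}$ as the scalar $n_{[j]}/(\theta+n)_{(j)}$. This gives the first formula.

Given $V$, the variable $T$ is independent of $P$ and gamma with shape $\theta+N$ and scale $\rho$. So $\mathbb E[M_\eta(U)\mid V]$ is $\rho^j$ times the right side of (9). The functions $M_\eta(U)=T^{|\eta|}M_\eta(P)$ are linearly independent. Their span is dense in $L^2$, by the Stone–Weierstrass theorem for $P$ and completeness of Laguerre polynomials for $T$. The two-step operator therefore has eigenvalues $\rho^j$ with multiplicities $\wp(j)$. For $(T,N)$, the same argument with the functions $T^j$ gives simple eigenvalues $\rho^j$. ∎

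**Theorem 1 (Bounded redundancy).** *For $0\le\alpha<1$, $\theta>0$ and $\rho_n=n/(n+\theta)$,*
$$R_n(\alpha,\theta)\le\sum_{j\ge2}\log\frac1{1-\rho_n^j}.$$
*If $\alpha$ is fixed and $\theta=\theta_n$ satisfies $\rho_n\to\rho_*\in(0,1)$, then*
$$R_n(\alpha,\theta_n)\to\frac12\sum_{j\ge2}\log\frac1{1-\rho_*^j}.$$

**Proof.** The inequality follows from Lemma 3, $I\le\log A$ and $n_{[j]}/(\theta+n)_{(j)}\le\rho_n^j$.

For the limit, fix $a$ and let $\theta\to\infty$. Put $X_l=\sum_{\lambda\in U}\lambda^l$ and $Y_l=\sum_i(k_i)_{[l]}$. By (3), their joint laws form a convolution semigroup in $\theta$ with finite variances. After centering and division by $\sqrt\theta$, they converge to a Gaussian family with the same correlations.

We have $\mathbb E[Y_l\mid U]=X_l$. By (9), $\mathbb E[X_l\mid V]$ is $\rho^lY_l$ plus an affine function of $Y_1,\dots,Y_{l-1}$. Orthonormalize each centered sequence in order. The cross-covariance matrix is then both upper and lower triangular, and its $l$th diagonal entry has square $\rho^l$.

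By (7) and Lemma 3, the Gaussian limit has the same value of $A$ as $(U,V)$. The same is true of $(X_1,Y_1)=(T,N)$. Lemma 2 and (4) now give
$$\mathbb ER_N\to-\tfrac12\sum_{j\ge2}\log(1-\rho^j).$$
Finish with (5) and (6), taking $a$ slightly above and slightly below $\lim n/\theta_n$. ∎

The same computation constrains every estimator.

**Corollary (Worst-case redundancy).** *Every distribution $q'$ on length-$n$ patterns satisfies*
$$\max_{\psi^n}\sup_p\log\frac{p(\psi^n)}{q'(\psi^n)}\ge3\Big(\frac{\pi^2}{24}\Big)^{2/3}n^{1/3}-O(\log n),$$
*where $p$ ranges over discrete i.i.d. sources.*

**Proof.** The exponential of the left side is at least
$$\sum_\psi\sup_pp(\psi)\ge\sum_\psi\frac{\mathbb E[P(\psi)^2]}{\mathbb EP(\psi)}=A(P;\Psi^n).$$
Take $\theta=1$. By the Hardy–Ramanujan expansion, for $j\asymp n^{2/3}$ the $j$th term in Lemma 3 has logarithm $\pi\sqrt{2j/3}-j^2/n+O(\log n)$. Choose $j=\lfloor(\pi^2/24)^{1/3}n^{2/3}\rfloor$. ∎

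## 4 Growing Redundancy

When $a\to\infty$, the bound $I\le\log A$ can be far too large. We will use it only within short windows of multiplicities. On the scale $x=2\sqrt k$, a count is approximately its atom displaced by a standard normal variable.

### 4.1 Windows of Multiplicities

In this subsection $U$ is Poisson with intensity (3), $\sigma$ is deterministic, $\alpha$ is fixed and $a\ge1$. The $\phi_k$ are independent Poisson variables with means $\sigma\Gamma(k-\alpha)\rho^{k-\alpha}/k!$. The approximate number of counts per unit of $x$ is
$$r(x)=2^\beta\sigma x^{-\beta}\rho^{x^2/4}.$$
Given that its count is $k\ge1$, an atom $\lambda$ is gamma with shape $k-\alpha$ and scale $\rho$. Since $\sqrt\lambda-\sqrt k\le(\lambda-k)/(2\sqrt k)$, for $0<s\le\sqrt k$ we have
$$\mathbb E\big[e^{s(\sqrt\lambda-\sqrt k)}\bigm|k\big]\le e^{-s\sqrt k/2}\Big(1-\frac{s\rho}{2\sqrt k}\Big)^{-k}\le e^{s^2/4-s\sqrt k/(4a)}. \tag{10}$$

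For integers $x\ge2$ and $L\ge1$, consider the window $B=\{k:x\le2\sqrt k<x+L\}$, with largest element $k^*$. Let $V_B$ consist of the counts in $B$. Let $U_B$ consist of the atoms whose count, possibly zero, is at most $k^*$. Define
$$J^-(x,L)=I(U;V_B),\qquad J^+(x,L)=I(U_B;V_B).$$
Let $h(t)=t\log(e/t)$ for $t\le1$ and $h(t)=1$ for $t>1$.

**Lemma 4.** *We have*
$$\sum_{b\ge0}J^-(2+bL,L)\le I(U;V)\le\sum_{b\ge0}J^+(2+bL,L), \tag{11}$$
$$J^-(x,L)\le J^+(x,L)\le CL\min\{h(r(x)),\,e^{-x/(8a)}\}. \tag{12}$$

**Proof.** The lower bound in (11) holds because the counts in different windows are independent.

For the upper bound, apply the chain rule to finitely many windows, from right to left, and let their number grow. The term for $B$ is at most $I(U,V_{>k^*};V_B)$. The atoms with counts above $k^*$, together with those counts, are independent of $(U_B,V_B)$. So this term is at most $J^+$. The same argument gives
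$$J^-(x,L)\le J^+(x,L)\le\sum_{l=0}^{L-1}J^+(x+l,1).$$
Since the bound in (12) decreases in $x$, it remains to treat $L=1$.

Apply Lemma 1 to $(U_B,V_B)$. The $s_j^2$ are the eigenvalues of the matrix
$$K(k,k')=\mathbb E\big[f_\lambda(k')/F_\lambda(k^*)\bigm|k\big],\qquad k,k'\in B.$$
By (2) and (10), $\operatorname{tr}K\le Ce^{-x/(8a)}$.

Row $k$ sums to at most $1-\mathbb P(k''<x^2/4)$, where $k''$ is a fresh count of an atom with count $k$. This $k''$ is stochastically at most a sum of $k$ independent geometric variables on $\{0,1,\dots\}$ with mean one. Also $k-\sqrt k<x^2/4$. By the central limit theorem, and positivity for small $k$, all row sums are at most $1-c$.

Hence $s_j^2\le1-c$ and $J^+\le\log A\le Ce^{-x/(8a)}$. Finally, $V_B$ has mean size at most $Cr(x)$, so (8) and the boundedness of $A$ give $J^+\le Ch(r(x))$. ∎

The limiting model for a window is a Poisson process of pairs $(u,v)\in\mathbb R^2$ with intensity
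$$t\,e^{-\kappa u-\kappa^2/2}g(v-u)\,du\,dv,\qquad t>0,\ \kappa\ge0. \tag{13}$$
We compare the $v$'s in $[0,L)$ either with all the $u$'s (sign $-$), or with the $u$'s whose $v$ is less than $L$ (sign $+$). With respect to Lebesgue measure, the operators of Lemma 1 have kernels
$$\tau^-(u,v)=\sqrt{g(u-v+\kappa)g(v-u)},\qquad\tau^+(u,v)=\frac{\tau^-(u,v)}{\sqrt{\Phi(L-u)}}$$
on $\mathbb R\times[0,L)$. These do not depend on $t$. Put $K^\pm=(\tau^\pm)^*\tau^\pm$ and
$$G_L^\pm(\kappa)=-\tfrac12\log\det(1-K^\pm)=\tfrac12\sum_{l\ge1}\frac{\operatorname{tr}(K^\pm)^l}{l}.$$
When $\kappa=0$, write $j_L^\pm(t)$ for the two mutual informations.

**Lemma 5.** *(a) The operators $K^\pm$ have finite trace and norm less than one. As $L\to\infty$,*
$$\frac{G_L^\pm(\kappa)}L\to G(\kappa):=\frac{\operatorname{Li}_{3/2}(e^{-\kappa^2/4})}{4\sqrt\pi},\qquad\text{where }\operatorname{Li}_{3/2}(y)=\sum_{l\ge1}\frac{y^l}{l^{3/2}}.$$
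*(b) The ratios $j_L^\pm(t)/L$ have a common limit $\iota(t)$. This function is continuous, and $0<\iota(t)\le Ch(t)$.*

Thus $\iota(t)$ is the information per unit length between a Poisson process of rate $t$ and its copy with standard normal displacements. We set $\iota(0)=0$.

**Proof.** (a) The kernel of $K^-$ is $e^{-\kappa^2/4}(g*g)(v-v')$. As in Kac's argument [19], $\operatorname{tr}(K^-)^l/L$ is at most $e^{-l\kappa^2/4}(4\pi l)^{-1/2}$, and tends to it for fixed $l$. Dominated convergence proves the claim for $G_L^-$.

The operator $K^+-K^-$ is positive, and uniformly in $L$,
$$\operatorname{tr}(K^+-K^-)\le C\int_0^\infty\!\!\int_{\mathbb R}e^{-z^2}\frac{\Phi(z-y)}{\Phi(y-z)}\,dz\,dy<\infty.$$
Comparing ordered eigenvalues, which lie in $[0,1]$, gives $\operatorname{tr}(K^+)^l\le\operatorname{tr}(K^-)^l+Cl$.

Next, $K^+$ is the symmetrized kernel of a reversible Markov chain killed below zero. From $v$, the chain draws $u\sim\mathcal N(v-\kappa,1)$, and then $v'\sim\mathcal N(u,1)$ conditioned on $v'<L$. Each increment is stochastically at most $\mathcal N(0,2)$. From any starting point, the chain is therefore killed within $L^2$ steps with probability at least $c$. Schur's test gives $\|K^+\|\le e^{-c/L^2}$.

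Let $l_0=\lceil L^{2/3}\rceil$. The terms $l\le l_0$ contribute $O(l_0)$ to $G_L^+-G_L^-$. For $l>l_0$,
$$\operatorname{tr}(K^+)^l\le \|K^+\|^{l-l_0}\operatorname{tr}(K^+)^{l_0}\le CL^{2/3}e^{-c(l-l_0)/L^2}.$$
So $G_L^+-G_L^-=O(L^{2/3}\log L)$.

(b) By the proof of (11) and translation invariance, $j_L^-$ is superadditive, $j_L^+$ is subadditive, and $j_L^-\le j_L^+$. Their difference is at most the conditional entropy, given the $u$'s, of the indicators of $v<L$. This entropy is $t\int H_2(\Phi(u))\,du=Ct$, where $H_2$ is binary entropy.

So the common limit exists, and $|j_L^\pm(t)/L-\iota(t)|\le Ct/L$. Each $j_L^\pm$ is continuous by Lemmas 1 and 2, and hence so is $\iota$. Finally, $0<j_1^-\le\iota\le j_1^+\le Ch(t)$, by (8) and $I\le\log A$. ∎

**Lemma 6.** *Fix $L$. Consider a sequence of values of $(\sigma,a,x)$ along which $a,x\to\infty$, $x/(2a)\to\kappa<\infty$ and $r(x)\to t$.*

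1. *If $t=\infty$, then $J^\pm(x,L)\to G_L^\pm(\kappa)$.*
2. *If $0<t<\infty$ and $\kappa=0$, then $J^\pm(x,L)\to j_L^\pm(t)$.*
3. *If $t=0$ and $\kappa=0$, then $J^\pm(x,L)\sim L\,r(x)\log(1/r(x))$.*

**Proof.** Use the coordinates $u=2\sqrt\lambda-x$ and $v=2\sqrt k-x$. By Stirling's formula, locally uniformly, the density of $u$ given $k$ tends to $g(u-v+\kappa)$, and $\sqrt kf_\lambda(k)\to g(v-u)$. Also $F_\lambda(k^*)\to\Phi(L-u)$. The intensity of pairs divided by $r(x)$ converges vaguely to (13) with $t=1$, and so do its two marginals.

Identify each $k\in B$ with the interval from $2\sqrt k-x$ to $2\sqrt{k+1}-x$, of length $\delta_k\sim k^{-1/2}$. The squared kernel of the operator for $J^+$ is the density of $u$ given $k$, times $f_\lambda(k)/(\delta_kF_\lambda(k^*))$. For $J^-$, omit $F_\lambda(k^*)$.

These kernels converge almost everywhere to $\tau^\pm$. By (2) and (10) with $s=2$, the second factor has bounded second moment given $k$. So the $L^2$ norms converge, and the kernels converge in $L^2$. Lemmas 1 and 5 give $A\to\det(1-K^\pm)^{-1}$.

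In case 1, record the numbers of points in bounded intervals with rational endpoints, centered and divided by $\sqrt{r(x)}$. They converge to two Gaussian families whose canonical correlations are the singular values of $\tau^\pm$. Apply Lemma 2 and (7).

In case 2, the point processes themselves converge to those of (13), and Lemma 2 applies again.

In case 3, $V_B$ has mean size $\mu\sim Lr(x)$, and (8) gives the upper bound. For the lower bound, consider the event that $V_B$ is nonempty and some atom has $|u|\le M$. For large fixed $M$, its probability $b$ eventually lies in $[(1-\varepsilon)\mu,\mu]$. Its probability $b'$ under the product of the marginals is $O(M\mu^2)$. Data processing gives
$$J^-\ge b\log(b/b')-b\ge(1-\varepsilon-o(1))\,\mu\log(1/\mu).\qquad∎$$

**Lemma 7.** *Consider a sequence of values of $(\sigma,a)$ and scales $w$, with $a,w\to\infty$. Assume the following.*

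- *There is a fixed nonincreasing integrable $\bar h$ with $\min\{h(r(wz)),e^{-wz/(8a)}\}\le\bar h(z)$ for all $z>0$.*
- *For almost every $z>0$, whenever $x=wz+O(1)$, we have $x/(2a)\to\kappa(z)<\infty$ and $r(x)\to t(z)\in[0,\infty]$. If $0<t(z)<\infty$, then $\kappa(z)=0$.*

*Then*
$$\frac{I(U;V)}w\to\int_{t(z)<\infty}\iota(t(z))\,dz+\int_{t(z)=\infty}G(\kappa(z))\,dz.$$

**Proof.** Let $\langle x\rangle$ be the left endpoint of the window in (11) that contains $x$. The sums in (11), divided by $w$, equal
$$\int_{2/w}^\infty L^{-1}J^\pm(\langle wz\rangle,L)\,dz.$$
By (12), the integrand is at most $C\bar h(z/(L+1))$. Pass to the limit with $L$ fixed, using Lemma 6 where $t(z)>0$ and (12) where $t(z)=0$. The limiting integrand is at most $C\bar h(z/2)$ for every $L$. Now let $L\to\infty$ and use Lemma 5. ∎

### 4.2 Chinese Restaurant Process Predictors

For the CRP, $r(x)$ is about $2\theta/x$ until a cutoff sets in near $x=\sqrt{n/\theta}$. The density there is of order $\sqrt{\theta^3/n}$. This accounts for the transition at $\theta\asymp n^{1/3}$.

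**Theorem 2 (CRP redundancy).** *Let $\theta=\theta_n$ be bounded away from zero, with $\theta=o(n)$.*

1. *If $\theta^3/n\to0$, then $R_n(0,\theta)\sim\frac\theta4\log^2(n/\theta^3)$.*
2. *If $\theta^3/n\to\omega\in(0,\infty)$, then*
$$R_n(0,\theta)\sim\sqrt{\frac n\theta}\int_0^\infty\iota\Big(\frac{2\sqrt\omega}{z}e^{-z^2/4}\Big)\,dz=\Theta(n^{1/3}).$$
3. *If $\theta^3/n\to\infty$, then*
$$R_n(0,\theta)\sim\frac n{\sqrt\pi\,\theta}\int_0^{u_n}\operatorname{Li}_{3/2}(e^{-u^2})\,du,\qquad u_n=\sqrt{\frac{\theta\log(\theta^3/n)}{8n}}.$$

**Proof.** We first prove these formulas for $I(U;V)$, with $n$ replaced by $a\theta$. Here $r(x)=2\theta x^{-1}\rho^{x^2/4}$ and $\rho\le e^{-1/(2a)}$. Put $\ell=|\log(\theta^2/a)|$.

*Case 1.* Use (11) with $L=1$. Uniformly for $\ell\theta\le x\le\sqrt a/\ell$, we have $r(x)\sim2\theta/x\to0$, and Lemma 6(3) applies. These windows contribute
$$(1+o(1))\int_{\ell\theta}^{\sqrt a/\ell}\frac{2\theta}x\log\frac x{2\theta}\,dx\sim\frac{\theta\ell^2}4.$$
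By (12), smaller $x$ contribute $O(\theta\log^2\ell)$, and larger $x$ contribute $O(\theta\ell\log\ell)$.

*Case 2.* Apply Lemma 7 with $w=\sqrt a$. Domination follows from $r(wz)\le Cz^{-1}e^{-z^2/8}$.

*Case 3.* We may assume that $\ell/a$ converges in $[0,\infty]$.

If the limit is finite, take $w=\sqrt{2a\ell}$. Then $\log r(wz)=\frac\ell2(1-z^2+o(1))$, so $t(z)=\infty$ for $z<1$ and $t(z)=0$ for $z>1$. Domination holds because eventually $r(wz)\le e^{-z^2}$ for all $z\ge2$.

If $\ell/a\to\infty$, take $w=a$. Then $t(z)=\infty$, $\kappa(z)=z/2$ and $\bar h(z)=e^{-z/8}$.

Either way, Lemma 7 gives
$$I(U;V)\sim\int_0^{\sqrt{2a\ell}}G\Big(\frac x{2a}\Big)\,dx.$$
The substitution $x=4au$ yields the stated formula.

In all three cases $I(T;N)\le\log(1+a)$ is negligible, so by (4) the formulas hold for $\mathbb ER_N$. To use (5), we split into two subsequences.

If $\theta\ge\log^2n$, take $a=(1\pm\varepsilon)n/\theta$, apply (6), and let $\varepsilon\to0$. In case 2 this step uses the continuity of $\iota$.

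If $\theta<\log^2n$, take $a=n\log n$ for the upper bound, so that $\mathbb P(N\ge n)\to1$. For the lower bound take $a=n/\log^4n$. Then $\mathbb P(N>n)\le2^\theta(1+1/(2a))^{-n}$ decays faster than any power of $n$. Both choices have $\ell\sim\log(n/\theta^3)$. ∎

The last two rows of the table in the Introduction are the cases $u_n\to0$ and $u_n\to\infty$.

### 4.3 Pitman–Yor Predictors

For $\alpha>0$, windows are crowded up to $x\asymp n^\gamma$ and sparse beyond. A crowded window of unit length carries bounded information, however many symbols it contains. This is why the answer is much smaller than the number $n^\alpha$ of distinct symbols.

**Theorem 3 (PY redundancy).** *For fixed $0<\alpha<1$ and $\theta>-\alpha$, we have $R_n(\alpha,\theta)\sim C_{\alpha,\theta}\,n^{\alpha/(1+2\alpha)}$, where*
$$C_{\alpha,\theta}=2\Big(\frac\alpha{\Gamma(1-\alpha)}\Big)^{1/\beta}\frac{\Gamma(\theta+1)\,\Gamma(\theta/\alpha+1+1/\beta)}{\Gamma(\theta+1+\gamma)\,\Gamma(\theta/\alpha+1)}\int_0^\infty\iota(z^{-\beta})\,dz\in(0,\infty).$$

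**Proof.** First let $\theta>0$ and $a\to\infty$. Condition on $\xi$ in (3), and put $w=2\sigma^{1/\beta}$. Then $r(wz)=z^{-\beta}\rho^{w^2z^2/4}$ and $w^2/a\to0$. The function $h(z^{-\beta})$ is integrable because $\beta>1$.

By Lemma 7, the conditional information is asymptotic to $w\int_0^\infty\iota(z^{-\beta})\,dz$. By Lemma 4 it is always at most $Cw$. Dominated convergence in $\xi$ gives $I(U;V\mid\xi)\sim C'a^\gamma$, where
$$C'=2\Big(\frac\alpha{\Gamma(1-\alpha)}\Big)^{1/\beta}\frac{\Gamma(\theta/\alpha+1/\beta)}{\Gamma(\theta/\alpha)}\int_0^\infty\iota(z^{-\beta})\,dz.$$

Now $I(U;V)=I(\xi;V)+I(U;V\mid\xi)$. The number of points of $V$ is sufficient for $\xi$ and has mean at most $\theta a$, so $I(\xi;V)=O(\log a)$. By (4), $\mathbb ER_N\sim C'a^\gamma$. Since $N$ is negative binomial, this says
$$\sum_{j\ge0}\frac{\theta_{(j)}}{j!}R_j\,\rho^j\sim C'(1-\rho)^{-\theta-\gamma}\qquad(\rho\uparrow1).$$
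The coefficients are nonnegative. By Karamata's Tauberian theorem [18, XIII.5], their sum over $j\le n$ is asymptotic to $C'n^{\theta+\gamma}/\Gamma(\theta+\gamma+1)$. Compare these sums at $n$ and $(1\pm\varepsilon)n$, using monotonicity of $R_j$ and $\theta_{(j)}/j!\sim j^{\theta-1}/\Gamma(\theta)$. This gives
$$R_n\sim C'\frac{\Gamma(\theta)}{\Gamma(\theta+\gamma)}n^\gamma=C_{\alpha,\theta}\,n^\gamma.$$

If $\theta\le0$, reveal the number $n_1$ of draws from the first stick $W_1$. This changes the information by at most $\log(n+1)$. The other sticks, normalized, have law $\mathsf{PD}(\alpha,\theta+\alpha)$ and are independent of $W_1$. Hence
$$R_n(\alpha,\theta)=\mathbb ER_{n-n_1}(\alpha,\theta+\alpha)+O(\log n)\sim C_{\alpha,\theta+\alpha}\,\mathbb E[(1-W_1)^\gamma]\,n^\gamma.$$
Evaluating the beta moment gives $C_{\alpha,\theta}$. ∎

## 5 Redundancy on a Zipf Source

Theorem 3 averages over the prior. We now show that its exponent also holds for a fixed source, the standard model of word frequencies.

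We use an inequality of Bobkov and Ledoux [15], in the way it is applied to Bernoulli sums in [16]. For a strictly positive mass function $\pi$ on $\{0,1,\dots\}$,
$$D(\pi\,\|\,\mathsf{Poi}(\Lambda))\le\frac1\Lambda\sum_j\pi(j)\Big(\frac{(j+1)\pi(j+1)}{\pi(j)}-\Lambda\Big)^2. \tag{14}$$

**Theorem 4 (Zipf source).** *Fix $0<\alpha<1$ and $\theta>-\alpha$, and let $p_i\propto i^{-1/\alpha}$ for $i\ge1$. The PY estimator with parameters $(\alpha,\theta)$ satisfies $D_n(p)=\Theta(n^{\alpha/(1+2\alpha)})$.*

**Proof.** In this proof the sample size is $N\sim\mathsf{Poi}(n)$, and $V$ is the profile. Put $w=(np_1)^\gamma$ and $\lambda(t)=w^2(w/t)^{1/\alpha}$. Symbol $i$ has an independent count $k_i\sim\mathsf{Poi}(\lambda_i)$, where $\lambda_i=\lambda(i)$. Let $Q$ be the law under which the $\phi_k$ are independent Poisson variables with means
$$\Lambda_k=\int_0^\infty f_{\lambda(t)}(k)\,dt=\alpha w^\beta\frac{\Gamma(k-\alpha)}{k!}.$$
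Their sum is $s=w^\beta\Gamma(1-\alpha)$. We repeatedly use that, for a nonnegative unimodal function on $(0,\infty)$, the sum over positive integers and the integral differ by at most the supremum.

*Reduction to $Q$.* By (1), the logarithm of the ratio of the probabilities that $Q$ and $q$ give a profile is $\log f_s(m)+O(\log(N+2))$. Under $p$, we have $|\mathbb Em-s|\le1$ and $\operatorname{Var}m\le\mathbb Em$. Also
$$0\le-\log f_s(m)\le(m-s)^2/s+1+\log(m+1).$$
Since $N$ has entropy $O(\log n)$, it follows that
$$\mathbb ED_N(p)=D(V\|Q)+O(\log n). \tag{15}$$

*Counts above $w^2$.* Write $Q$ as a superposition of independent Poisson processes with intensities $\Lambda_k^i=\int_{i-1}^if_{\lambda(t)}(k)\,dt$. Compare symbol $i$ with process $i$. By data processing, the divergence for these counts is at most the sum of the individual divergences. The $i$th is at most
$$\sum_k\Lambda_k^i+\sum_kf_{\lambda_i}(k)\log\frac{f_{\lambda_i}(k)}{\Lambda_k^i},$$
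where we may sum either over $k>w^2$ or over all $k\ge0$.

For $i\ge w+1$, use the first range. There $f_{\lambda_i}(k)\le\Lambda_k^i$, so these symbols contribute at most $\sum_{k>w^2}\Lambda_k=O(w)$.

For $i<w+1$, use the second range, on which the first sum is one. Inside the logarithm, restrict the integral to $[i-\delta,i]$, where $\delta=\frac12\min(1,i/\sqrt{\lambda_i})$. On this interval $D(f_{\lambda_i}\|f_{\lambda(t)})\le C\lambda_i\delta^2/i^2\le C$. By convexity, the $i$th divergence is at most $C+\log(1/\delta)\le C+C\log^+(w/i)$. These also sum to $O(w)$.

*Counts up to $w^2$.* Apply the chain rule in decreasing order of $k$. By convexity, the term for $\phi_k$ can only grow if we also condition on the set $S$ of symbols with count at most $k$. Given $S$, the variable $\phi_k$ is a sum of independent Bernoulli variables with odds $o_i=f_{\lambda_i}(k)/F_{\lambda_i}(k-1)$. Its mass function satisfies
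$$\frac{(j+1)\pi(j+1)}{\pi(j)}=\mathbb E[Z_k\mid S,\phi_k=j],\qquad Z_k=\sum_io_i\mathbf 1\{k_i<k\}.$$
By (14) and Jensen's inequality, the term is at most $\mathbb E(Z_k-\Lambda_k)^2/\Lambda_k$.

We have $|\mathbb EZ_k-\Lambda_k|\le k^{-1/2}$ and
$$\operatorname{Var}Z_k\le\sum_i\frac{f_{\lambda_i}(k)^2}{F_{\lambda_i}(k-1)}.$$
If $\lambda_i\le k$, the summand is at most $Ck^{-1/2}f_{\lambda_i}(k)$. If $\lambda_i>k$, it is at most $Ck^{-1}e^{-(\sqrt{\lambda_i}-\sqrt k)^2/2}$, by (2) and $F_\lambda(k)\le(1+\lambda/k)F_\lambda(k-1)$. Comparing sums with integrals gives
$$\operatorname{Var}Z_k\le C(k^{-1}+k^{-1/2}\Lambda_k).$$
For $k\le w^2$ we have $\Lambda_k\ge ck^{-1/2}$. So the term for $\phi_k$ is $O(k^{-1/2})$, and these terms sum to $O(w)$. Thus $D(V\|Q)=O(w)$.

*Lower bound.* For $i\le\varepsilon w$, let $B_i=[\lambda(i+\frac12),\lambda(i-\frac12))$. By Chebyshev's inequality,
$$\mathbb P(k_i\notin B_i)\le Ci^2/\lambda_i\le C\varepsilon^2.$$
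For small fixed $\varepsilon$, each $B_i$ therefore contains a count with probability at least $0.9$. Under $Q$ these events are independent. Their probabilities tend uniformly to $1-1/e$, because $\sum_{k\in B_i}\Lambda_k\to1$. Divergence from a product law is at least the sum of the marginal divergences, so $D(V\|Q)\ge cw$.

By (15), $\mathbb ED_N(p)=\Theta(n^\gamma)$. Finally, $D_j(p)$ is nondecreasing in $j$, and it is $O(j\log(j+1))$ by (1). Applying the result with Poisson means $2n$ and $n/2$ proves the theorem. ∎

## 6 Conclusions and Future Work

On average over their own priors, these estimators can have redundancy far below the number of distinct symbols. With fixed $\alpha>0$ and $\theta$ the order is $n^{\alpha/(1+2\alpha)}$, and with $\theta$ proportional to $n$ the redundancy is bounded. For the CRP it reaches order $n^{1/3}$ when $\theta\asymp n^{1/3}$.

The constants in Theorems 2(2) and 3 involve the rate $\iota$, for which we have no closed form. We have not determined the constant in Theorem 4, nor the asymptotics for $\alpha>0$ with $1\ll\theta\ll n$. It would also be interesting to know whether the regular spacing of Zipf's law makes it cheaper for the PY estimator than a typical draw from the prior with the same tail.

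## References

[1] N. P. Santhanam, A. D. Sarwate and J. O. Woo, "Redundancy of exchangeable estimators," *Entropy* 16(10), 2014. arXiv:1407.5383.

[2] A. Orlitsky, N. P. Santhanam and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory* 50(7), 2004.

[3] N. Jevtić, A. Orlitsky and N. P. Santhanam, "A lower bound on compression of unknown alphabets," *Theoret. Comput. Sci.* 332, 2005.

[4] J. Acharya, H. Das and A. Orlitsky, "Tight bounds on profile redundancy and distinguishability," *NIPS*, 2012.

[5] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and A. T. Suresh, "Tight bounds for universal compression of large alphabets," *ISIT*, 2013.

[6] J. Tang, "Minimax regret on patterns using Kullback–Leibler divergence covering," *COLT*, 2022.

[7] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inf. Theory* 36(3), 1990.

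[8] J. Pitman and M. Yor, "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator," *Ann. Probab.* 25(2), 1997.

[9] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields* 131, 2005.

[10] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[11] L. Petrov, "Two-parameter family of infinite-dimensional diffusions on the Kingman simplex," *Funct. Anal. Appl.* 43, 2009.

[12] R. Griffiths, M. Ruggiero, D. Spanò and Y. Zhou, "Dual process in the two-parameter Poisson–Dirichlet diffusion," arXiv:2102.08520.

[13] F. Baccelli and J. O. Woo, "On the entropy and mutual information of point processes," *ISIT*, 2016.

[14] "The geometry of correspondence entropy in Poisson displacement channels," arXiv:2612.16082, 2026.

[15] S. G. Bobkov and M. Ledoux, "On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures," *J. Funct. Anal.* 156, 1998.

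[16] I. Kontoyiannis, P. Harremoës and O. Johnson, "Entropy and the law of small numbers," *IEEE Trans. Inf. Theory* 51(2), 2005.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[19] M. Kac, "Toeplitz matrices, translation kernels and a related problem in probability theory," *Duke Math. J.* 21, 1954.
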